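# Exponential decay is the optimal step size schedule for streaming linear and rectified linear systems with adversarial corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGD-exp, stochastic subgradient descent on the $\ell_1$ loss with exponentially decaying steps, converges nearly linearly under Massart noise. We ask whether another schedule, or momentum, averaging or restarts, could do better. For normalized Gaussian measurements, we show that no predetermined scheme of this kind improves even the leading constant of the sample complexity. The result is uniform in the dimension and the confidence level, and it identifies the optimal decay rate. In fixed dimension the best possible error after $T$ samples is $\exp(-(J+o(1))T/\log T)$ for an explicit $J$, so no schedule converges linearly. The optimality extends to sharp stochastic convex problems. For the mean square error, in contrast, exponential decay loses a factor of exactly two. The proofs combine drift analysis with a superposition argument that turns an arbitrary schedule into an exponential one.

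## 1. Introduction

When linear measurements arrive one at a time and some labels are wrong, a simple remedy is to use only the sign of each residual. A corrupted label can then move the iterate by at most one step size. However, a sign does not reveal how far away the solution is, so the convergence rate is set by the step size schedule. Steps that shrink slowly waste samples. Steps that shrink quickly cannot repair the damage from an unlucky run of corruptions.

### 1.1 Robust regression with decaying step sizes

Pesme and Flammarion [15] analyzed $\ell_1$-SGD with square-root decay and obtained polynomial rates under oblivious corruptions. Jeong, Needell and Rebrova [12] proposed SGD-exp, with steps $G\lambda^{-k}$. For linear and ReLU regression in $\mathbb R^d$ with Massart corruption probability $p<1/2$, they proved a high probability error bound that decays like
$$\exp\Big(-c\,\frac{(1-2p)^2\,T}{d\log^2T}\Big).$$
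These works compare two particular schedules. It is natural to ask how exponential decay compares with all of them.

### 1.2 On linear methods

We call a method *linear* if its output is a linear combination of the stochastic subgradients it has computed, with scalar coefficients fixed in advance. The points at which it computes them may depend on the past in any way. The class contains SGD with an arbitrary schedule, including non-monotone and negative steps. It also contains heavy ball and Nesterov momentum, mini-batching, weighted averaging and scheduled restarts. It does not contain methods with data-dependent step sizes or projections, and our lower bounds say nothing about those.

### 1.3 Contribution summary

Theorems 3 and 4 can be summarized as follows.

**Theorem 1 (informal).** *Fix $p\in(0,1/2)$ and let $L=\log(1/\varepsilon)\to\infty$. Uniformly in $d\ge3$ and $\delta\le1/2$, the best linear method needs $(1+o(1))L/\beta_*$ samples to reach error $\varepsilon$ with probability $1-\delta$. Here $\beta_*$ solves an explicit scalar equation, and*
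$$L/\beta_*\asymp_p L\,\big(d+\log(L/\delta)\big).$$
*SGD-exp attains this number of samples with $\log\lambda=(1-o(1))\beta_*$.*

Thus, at constant confidence, the factor $d\log^2T$ improves to $d+\log T$, and the remaining logarithm is necessary. We also obtain three further results.

- In fixed dimension, one infinite schedule attains the optimal constant at all times. A schedule that does not depend on the horizon was asked for in [12].
- For the mean square error in fixed dimension, the best schedule decays faster and faster, and needs asymptotically half as many samples as the best exponential one.
- Exponential decay is also minimax optimal among linear methods, with the leading constant, for sharp convex problems with bounded stochastic subgradients.

Unlike the bounds in [12], our regression results are asymptotic in $\varepsilon$ and concern the normalized Gaussian model only.

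### 1.4 Related works

Goffin [9] proved linear convergence of deterministic subgradient descent with geometric steps on sharp functions. In the stochastic case, Xu, Lin and Yang [19] and Davis, Drusvyatskiy and Charisopoulos [5] obtain sample complexity $O(L\log(L/\delta))$, using moving ball constraints or proximal subproblems. Theorem 6 shows that plain SGD-exp attains this order for bounded subgradients, and that no schedule removes the second logarithm.

Shen, Xia and Zhou [16] study online quantile regression under stochastic noise. In its first phase they prove contraction of order $1/d$ per step for approximately geometric steps, with failure probability $Te^{-cd}$. Battaglia et al. [2] analyze streaming quantile Kaczmarz for Massart rates up to about $7\%$, with $O(\log T)$ fresh samples per update. Cai et al. [3] show that quantile Kaczmarz needs subsamples of that order. Outside the streaming setting, exact recovery is possible [6].

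Step decay is known to be nearly optimal for noisy least squares [8]. Exact optimality results for stochastic schedules have appeared recently [4, 10, 17]. They concern convex classes without sharp growth, and either polynomial rates or failure exponents at fixed accuracy. We know of no earlier lower bound matching geometric decay over all schedules on sharp stochastic problems.

Several ingredients of our proofs are borrowed. The rescaled error process, and its analysis by Hajek's drift method [11], come from [12]. The barrier $I_d$ below is an integral of local adjustment coefficients, as in ruin theory [1]. The one-step optimization in Lemma 13 is familiar from the statistical physics of online learning [13]. The general obstacle to keeping an unstable system bounded through a noisy channel is known in control [14]. Our superposition argument is inspired by the optimality of balanced growth in the von Neumann–Gale model [7, 18].

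### 1.5 Organization

Section 2 gives the model and the main theorems, and Section 3 records two hitting time bounds. Section 4 analyzes SGD-exp and Section 5 proves the lower bound. Section 6 proves the three further results.

## 2. Main results

### 2.1 Streaming linear and ReLU models

We estimate $x\in\mathbb R^d$ from samples $(a_j,y_j)$, $j=0,1,\dots$. Let $f(u)=u$ in the linear model and $f(u)=\max\{0,u\}$ in the ReLU model. Throughout, $p\in(0,1/2)$ is fixed.

**Assumption 1 (Massart noise).** Sample $j$ is corrupted with probability $p$, independently of $a_j$ and the past. If it is clean, then $y_j=f(\langle x,a_j\rangle)$. Otherwise an adversary chooses $y_j$, knowing $x$, $a_j$ and the past.

**Assumption 2 (Measurements).** We have $d\ge3$, and $a_j$ is uniform on $\mathbb S^{d-1}$ and independent of the past.

The descent direction of the $\ell_1$ loss at $w$ is
$$g_j(w)=\chi_j(w)\,\operatorname{sign}\big(y_j-f(\langle w,a_j\rangle)\big)\,a_j .$$
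The gate $\chi_j(w)$ equals $1$ in the linear model and $\mathbf 1\{\langle w,a_j\rangle\ge0\}$ in the ReLU model. To break ties, we put $\operatorname{sign}0=-1$ and $\chi_j(0)=\chi_j(e_1)$. In both models, a clean sample with an open gate then has the sign of $\langle x-w,a_j\rangle$.

SGD-exp is the iteration $x_{j+1}=x_j+G\lambda^{-j}g_j(x_j)$, with $G>0$ and $\lambda>1$. A *linear method of length $T$* outputs
$$\hat x=\sum_{j<T}h_j\,g_j(w_j),$$
where the $h_j$ are deterministic real numbers and each query point $w_j$ is any measurable function of the earlier samples. The *flipping adversary* chooses each corrupted label so as to reverse the sign in $g_j(w_j)$.

### 2.2 The critical decay rate

Let $A_d=\sqrt d\,|\langle a_0,e_1\rangle|$, $A_\infty=|N(0,1)|$ and $m_d=\mathbb EA_d\le1$. We let $d$ range over the compact set $\{3,4,\dots,\infty\}$. Let $s=-1$ with probability $p$ and $s=1$ otherwise. Let $\chi$ be Bernoulli with mean $\kappa$, where $\kappa=1$ in the linear model and $\kappa=1/2$ in the ReLU model. Taking these variables independent, put $\xi=\chi sA_d$.

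For $\tau\ge0$ and $t>0$ define
$$D(t)=t+\frac{\tau\chi}{2t}-\xi,\qquad \vartheta(t)=\max\{\theta\ge0:\mathbb Ee^{\theta D(t)}\le1\},\qquad I_d(\tau)=\int_0^\infty\vartheta(t)\,dt .$$
Given an accuracy $\varepsilon$ and a failure probability $\delta$, write
$$L=\log(1/\varepsilon),\qquad H=\log(L/\delta).$$
The *critical decay rate* $\beta_*>0$ is the solution of
$$\beta_*H=I_d(\beta_*d).\tag{1}$$

Let $\psi(\theta)=(-\log\mathbb Ee^{-\theta\xi})_+$. Computing the area under $\vartheta$ by horizontal slices gives
$$J_d:=I_d(0)=\int_0^\infty\psi(\theta)\,\frac{d\theta}\theta .$$
In the linear model, the same computation turns (1) into
$$\beta_*\log(L/\delta)=\int_0^\infty\sqrt{\big(\psi(\theta)^2/\theta^2-2d\beta_*\big)_+}\;d\theta .$$

**Lemma 2.**

(a) *There is $\bar\theta=\bar\theta(p)$ such that $\mathbb Ee^{-\bar\theta\xi}\ge2$ and $\vartheta<\bar\theta$. Moreover, $\mathbb Ee^{\theta D(t)}<1$ for $0<\theta<\vartheta(t)$, and $\mathbb Ee^{\theta D(t)}>1$ for $\theta>\vartheta(t)$.*

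(b) *The function $\vartheta$ is continuous in $(d,\tau,t)$. The function $I_d(\tau)$ is continuous in $(d,\tau)$ and nonincreasing in $\tau$. The set $\{\vartheta>0\}$ is an open subinterval of $(0,1)$, and it is nonempty exactly when $\tau<\tau_d:=\kappa(1-2p)^2m_d^2/2$.*

(c) *Equation (1) has a unique solution. It satisfies $\beta_*\le\min\{\tau_d/d,\bar\theta/H\}$ and $\beta_*\asymp_p1/(d+H)$. As $H\to\infty$,*
$$\beta_*\sim\frac{\kappa(1-2p)^2}{\pi d}\ \text{ if }H/d\to0,\qquad \beta_*\sim\frac{J_d}H\ \text{ if }d/H\to0 .$$

*Proof.* The even moments of $A_d$ are at most those of $A_\infty$. Hence
$$\mathbb Ee^{c|\xi|}\le2e^{c^2/2}\qquad(c\ge0),\tag{2}$$
and the Paley–Zygmund inequality gives $\mathbb P(\xi\le-1/2)\ge3p\kappa/16$. This provides $\bar\theta$. The function $\theta\mapsto\mathbb Ee^{\theta D(t)}$ is strictly convex and equals $1$ at $0$. It is at least $2$ at $\bar\theta$, because $D(t)\ge-\xi$. This proves (a).

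By (2) and the convergence in law $A_d\to A_\infty$, the expectation $\mathbb Ee^{\theta D(t)}$ is continuous in $(d,\tau,t)$. The strict inequalities in (a) are open conditions, so $\vartheta$ is continuous. Next, $\vartheta(t)>0$ exactly when $\mathbb ED(t)<0$, that is, when
$$t+\frac{\kappa\tau}{2t}<\kappa(1-2p)m_d.$$
This describes $\{\vartheta>0\}$. Continuity of $I$ follows by bounded convergence, and monotonicity holds because $D$ increases with $\tau$.

Existence, uniqueness and the upper bounds in (c) follow from (a) and (b). Either $\beta_*d\ge\tau_d/2$ or $\beta_*H\ge I_d(\tau_d/2)$. Both right sides are bounded away from zero by compactness, which gives the lower bound. If $H/d\to0$, then $I_d(\beta_*d)\le\tau_dH/d\to0$, which forces $\beta_*d\to\tau_\infty=\kappa(1-2p)^2/\pi$. If $d/H\to0$, then $\beta_*d\to0$, so $\beta_*H\sim I_d(0)$. ∎

### 2.3 Main theorems

The first two theorems hold in both models under Assumptions 1 and 2.

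**Theorem 3.** *For every $\eta\in(0,1)$ there is $\varepsilon_0(p,\eta)>0$ such that the following holds for all $\varepsilon<\varepsilon_0$, $d\ge3$ and $0<\delta\le1/2$. Suppose $\|x_0-x\|\le R$, and run SGD-exp with*
$$\beta=(1-\eta)\beta_*,\qquad\lambda=e^\beta,\qquad G=RL\beta\sqrt d,\qquad T=\lceil(L+\log L)/\beta\rceil .$$
*Against every adversary, with probability at least $1-\delta$, we have $\|x_k-x\|\le RL\lambda^{-k}$ for all $k\le T$. In particular, $\|x_T-x\|\le R\varepsilon$ on this event.*

**Theorem 4.** *For every $\eta\in(0,1)$ there is $\varepsilon_0(p,\eta)>0$ such that the following holds for all $\varepsilon<\varepsilon_0$, $d\ge3$, $0<\delta\le1/2$ and unit vectors $x$. Against the flipping adversary, every linear method of length $T\le(1-\eta)L/\beta_*$ satisfies*
$$\mathbb P(\|\hat x-x\|>\varepsilon)>\delta .$$

**Remark 1 (The two regimes).** In high dimension, the optimal rate per sample is $(1-2p)^2/(\pi d)$ for linear regression and half of that for ReLU regression. This lasts while $\log(L/\delta)=o(d)$. Beyond that point, runs of corruptions become the bottleneck. Equation (1) describes the whole transition.

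**Remark 2 (Symmetric oblivious corruptions).** Suppose each label receives independent symmetric additive noise with probability $p'\in(0,1)$. Then Theorem 3 holds with $p=p'/2$. So does Theorem 4, for a suitable noise law, if the query points stay in a ball fixed in advance. See Remark 3.

In the next theorem, methods start at $0$. Guarantees are required for all $\|x\|\le1$ and all adversaries.

**Theorem 5.** *Fix $d\ge3$.*

(a) *Fix $0<\delta\le1/2$. There is one infinite sequence of step sizes for which SGD satisfies, with probability at least $1-\delta$,*
$$\|x_k-x\|\le\exp\big(-(J_d-o(1))\,k/\log k\big)\qquad(k\to\infty).$$
*If $J'>J_d$ and $T$ is large, no linear method of length $T$ guarantees error $\exp(-J'T/\log T)$ with probability $1-\delta$.*

(b) *The least length of a linear method that guarantees $\mathbb E\|\hat x-x\|^2\le\varepsilon^2$ is $(1+o(1))L^2/J_d$. For SGD-exp with the best $G$ and $\lambda$, it is $(2+o(1))L^2/J_d$.*

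Finally, fix $\alpha\in(0,1)$. An *$\alpha$-sharp problem* consists of a convex function $F$, in any dimension, and a stochastic oracle. The function has a minimizer $x$ with $F(w)-F(x)\ge\alpha\|w-x\|$ for all $w$. Using fresh randomness at each call, the oracle returns $g(w)$ with $\|g(w)\|\le1$ and $-\mathbb Eg(w)\in\partial F(w)$. Put
$$J(\alpha)=\int_0^\infty\big(-\log(\cosh\theta-\alpha\sinh\theta)\big)_+\,\frac{d\theta}\theta .$$

**Theorem 6.** *Fix $\alpha,\eta\in(0,1)$. Let $\varepsilon<\varepsilon_0(\alpha,\eta)$, $0<\delta\le1/2$ and $\beta_*=J(\alpha)/H$. The conclusion of Theorem 3, with $G=RL\beta$, holds for every $\alpha$-sharp problem. There is a one-dimensional $\alpha$-sharp problem with $x=1$ on which the conclusion of Theorem 4 holds.*

The proofs rest on two facts. First, under steps decaying like $e^{-\beta j}$, the ratio of the error to the step size stays bounded for about $\exp(I_d(\beta d)/\beta)$ iterations. Second, the error of any linear method is bounded below by a recursion that is monotone and subadditive in the schedule. A geometrically weighted sum of delayed copies of any schedule is exactly exponential, apart from its two ends. So when the exponential schedule fails, one of the copies must fail too.

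## 3. Background on drift analysis

We need hitting time bounds in both directions. The following are elementary variants of the estimates in [11].

**Theorem 7.** *Let $X_j\ge0$ be adapted to $(\mathcal F_j)$, and let $\sigma=\min\{j:X_j\ge\ell\}$. Let $W:[0,\infty)\to[1,\bar W]$ be nondecreasing.*

(a) *Suppose $W(X_0)\le B$, and $\mathbb E[W(X_{j+1})\mid\mathcal F_j]\le W(X_j)+B$ on $\{X_j<\ell\}$. Then $\mathbb P(\sigma\le n)\le(n+1)B/W(\ell)$.*

(b) *Suppose $\gamma>1$, and $\mathbb E[W(X_{j+1})\mid\mathcal F_j]\ge\gamma W(X_j)$ on $\{X_j<\ell\}$. Then $\mathbb P(\sigma\le n)\ge1/(2\bar W)$ whenever $\gamma^n\ge2\bar W$.*

*Proof.* For (a), summing the stopped increments gives
$$W(\ell)\,\mathbb P(\sigma\le n)\le\mathbb EW(X_{\sigma\wedge n})\le(n+1)B.$$
For (b), the process $\gamma^{-(\sigma\wedge j)}W(X_{\sigma\wedge j})$ is a submartingale. Its expectation at time $n$ is at least $1$ and at most $\bar W\gamma^{-n}+\bar W\,\mathbb P(\sigma\le n)$. ∎

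## 4. SGD-exp convergence analysis

### 4.1 Initial reductions

Write $b_j=|h_j|/\sqrt d$. For SGD with steps $h_j$, let $z_j=x-x_j$. For a general linear method, let $z_j=x-\sum_{i<j}h_ig_i(w_i)$. Let $\mathcal F_j$ contain everything generated before $a_j$ is drawn.

**Lemma 8.** *In each case below, possibly after adding auxiliary randomness, there are $\mathcal F_{j+1}$-measurable pairs $(\chi_j,\xi_j)$ that are independent of $\mathcal F_j$, are distributed as $(\chi,\xi)$, and satisfy the stated inequality.*

(a) *For SGD with nonnegative steps and any adversary,*
$$\|z_{j+1}\|^2\le\|z_j\|^2-2b_j\|z_j\|\xi_j+db_j^2\chi_j .$$

(b) *For any linear method and the flipping adversary, the reverse inequality holds.*

*Proof.* Let $v_j=z_j/\|z_j\|$, with $v_j=e_1$ if $z_j=0$. Let $\chi_j$ be the gate at the query point. Put $\xi_j=\chi_js_j\sqrt d\,|\langle v_j,a_j\rangle|$, for signs $s_j$ chosen below. Then
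$$\|z_{j+1}\|^2=\|z_j\|^2-2\|z_j\|\langle v_j,h_jg_j\rangle+db_j^2\chi_j,\qquad\langle v_j,h_jg_j\rangle=\pm b_j|\xi_j| .$$

For (a), let $s_j=-1$ exactly when the sample is corrupted. If $z_j\ne0$, a clean sample gives the plus sign, so $\langle v_j,h_jg_j\rangle\ge b_j\xi_j$.

For (b), condition on $\mathcal F_j$ and $a_j$. The sign in $g_j$ takes each value with probability at least $p$. Hence the event $\{\langle v_j,h_jg_j\rangle\le0\}$ has conditional probability at least $p$. Let $s_j=-1$ on a subevent of conditional probability exactly $p$, and $s_j=1$ elsewhere. Then $\langle v_j,h_jg_j\rangle\le b_j\xi_j$.

In both cases $s_j$ is independent of $(\mathcal F_j,a_j)$. The map $a_j\mapsto-a_j$ preserves $|\langle v_j,a_j\rangle|$ and almost surely switches the ReLU gate. Together with rotation invariance, this gives the claimed conditional law. ∎

**Remark 3.** Lemma 8 is the only place where Theorems 3 and 4 use the corruption model. Under symmetric oblivious noise, (a) holds with $s_j=-1$ when noise is added and opposes the clean sign, where zero noise is assigned a sign by a fair coin. Part (b) holds for noise $\pm B$, with $B$ larger than every possible clean residual. In both cases $\mathbb P(s_j=-1)=p'/2$.

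For $r,b\ge0$ define
$$\Phi_j(r,b)=\sqrt{(r-b\xi_j)_+^2+b^2(d\chi_j-\xi_j^2)}.\tag{3}$$
This is the Euclidean norm of a pair of nonnegative sublinear functions of $(r,b)$. Hence $\Phi_j$ is positively homogeneous and subadditive. It is also nondecreasing in $r$, and
$$\Phi_j(r,0)=r,\qquad\Phi_j(r,b)\ge r-b\xi_j,\qquad\Phi_j(r,b)\ge r\sqrt{1-\xi_j^2/d}.\tag{4}$$
The last inequality is trivial if $\chi_j=0$. If $\chi_j=1$, then $\Phi_j(r,b)^2=\min_{u\ge r}(u^2-2ub\xi_j+db^2)$, and minimizing over $b$ proves it.

We call $r_{j+1}=\Phi_j(r_j,b_j)$ the *lower chain* of the schedule $(b_j)$. By Lemma 8(b) and monotonicity, under the flipping adversary,
$$\|z_j\|\ge r_j\quad\text{for all }j,\qquad\text{if }r_0=\|z_0\|.\tag{5}$$

For an exponential schedule $b_j=b_0e^{-\beta j}$, we measure the error in units of $b_j/\beta$. The rescaled lower chain $\beta r_j/b_j$ evolves by the map $\Psi_j^-$ below. The rescaled error $X_j=\beta\|z_j\|/b_j$ of SGD-exp satisfies $X_{j+1}\le\Psi_j^+(X_j)$. Here
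$$\Psi_j^-(t)=e^\beta\Phi_j(t,\beta),\qquad\Psi_j^+(t)=e^\beta\sqrt{t^2-2\beta t\xi_j+\beta^2d\chi_j}.$$

### 4.2 Drift estimates

Call a sequence of pairs $(d,\beta)$ *admissible* if $\beta\to0$, $d\to d_\infty\le\infty$ and $\beta d\to\tau<\infty$. Lemmas 9–12 concern such a sequence. The quantities $D$, $\vartheta$ and $I=I_{d_\infty}(\tau)$ refer to its limit, and "eventually" means from some term of the sequence on.

**Lemma 9.** *Let $V$ be Lipschitz on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, and put $W=e^{V/\beta}$. Uniformly for $t$ in compact subsets of $(0,\infty)$,*
$$\frac{\mathbb EW(\Psi^\pm(t))}{W(t)}\longrightarrow\mathbb Ee^{V'(t)D(t)}.$$

*Proof.* Using $\sqrt u\le(u+t^2)/(2t)$, we have
$$e^\beta(t-\beta\xi)\le\Psi^-(t)\le\Psi^+(t)\le e^\beta\Big(t-\beta\xi+\frac{\beta^2d}{2t}\Big).$$
So $|\Psi^\pm(t)-t|\le C\beta(1+|\xi|)$ on a compact set of $t$. By (2), the ratios $W(\Psi^\pm(t))/W(t)$ are uniformly integrable.

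For $\xi$ in a bounded set, the two maps eventually coincide, and Taylor expansion gives
$$\frac{\Psi^\pm(t)-t}\beta=t+\frac{\beta d\,\chi}{2t}-\xi+O(\beta).$$
Hence, along any sequence of points converging to some $t>0$, the ratios converge in law to $e^{V'(t)D(t)}$. Their expectations therefore converge. The limit is continuous in $t$, so the convergence is uniform on compact sets. ∎

**Lemma 10.** *Suppose $I>0$, $X_0\to0$ and $X_{j+1}\le\Psi_j^+(X_j)$. Then, with $o(1)$ independent of $T$,*
$$\mathbb P\Big(\max_{j\le T}X_j\ge1\Big)\le(T+1)\,e^{-(I-o(1))/\beta}.$$

*Proof.* Fix $\omega\in(0,1)$. Choose $[t_1,t_2]\subset\{\vartheta>0\}$ with $\int_{t_1}^{t_2}\vartheta\ge(1-\omega)I$. Put $V(t)=(1-\omega)\int_0^t\vartheta$ and $W=e^{V/\beta}$.

On $[t_1,t_2]$, the limit in Lemma 9 is less than $1$ by Lemma 2(a). So eventually $\mathbb EW(\Psi^+(t))\le W(t)$ there. For $t<t_1$,
$$\Psi^+(t)\le e^\beta\sqrt{t_1^2+2\beta t_1|\xi|+\beta^2d}\le t_1+C\beta(1+|\xi|),$$
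so $\mathbb EW(\Psi^+(t))\le C'W(t_1)$ by (2), with $C'\ge1$.

Apply Theorem 7(a) with $\ell=t_2<1$ and $B=C'W(t_1)$. The probability is at most $C'(T+1)e^{-(1-\omega)^2I/\beta}$, and $\omega$ was arbitrary. ∎

**Lemma 11.** *For every $\omega>0$ there is $C$ such that, eventually, the chain $X_{j+1}=\Psi_j^-(X_j)$ reaches $[8,\infty)$ within $C/\beta$ steps with probability at least $e^{-(I+\omega)/\beta}$, from every starting point.*

*Proof.* For small $t_1>0$, choose a continuous $\varphi\ge0$ on $\mathbb R$ such that:

- $\varphi=\bar\theta$ on $(-\infty,2t_1]$;
- $\varphi>\vartheta$ on $(0,8]$;
- $\varphi=0$ on $[9,\infty)$;
- $\int_0^\infty\varphi\le I+\omega/2$.

Put $V(t)=\int_0^t\varphi$ and $W=e^{V/\beta}$. On $[t_1,8]$, the limit in Lemma 9 is continuous and exceeds $1$. For $0\le t\le t_1$, the bound $\Psi^-(t)\ge t-\beta\xi$, Lemma 2(a) and (2) give, eventually,
$$\frac{\mathbb EW(\Psi^-(t))}{W(t)}\ge\mathbb E\big[e^{-\bar\theta\xi}\,\mathbf 1\{\beta|\xi|\le t_1\}\big]\ge\frac32 .$$
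So Theorem 7(b) applies with $\ell=8$, a fixed $\gamma>1$, and $\bar W=e^{(I+\omega/2)/\beta}$. ∎

### 4.3 Proof of Theorem 3

Suppose the theorem fails along a sequence of instances with $\varepsilon\to0$. Then $H\to\infty$ and $\beta_*\to0$. By Lemma 2, we can pass to a subsequence on which
$$d\to d_\infty,\qquad\beta_*d\to\tau_*\le\tau_{d_\infty},\qquad\beta_*H\to I_*:=I_{d_\infty}(\tau_*).\tag{6}$$
With $\beta=(1-\eta)\beta_*$, the sequence is admissible, and $\tau=(1-\eta)\tau_*<\tau_{d_\infty}$. Thus $I>0$ and $I\ge I_*$, so $\beta H\le(1-\eta)I+o(1)$.

Our choice of $G$ gives $X_j=\lambda^j\|z_j\|/(RL)$, and $X_0\le1/L\to0$. Eventually $T+1\le3L/\beta$. Since $Le^{-H}=\delta$, Lemma 10 bounds the failure probability by
$$\frac{3L}\beta\,e^{-(I-o(1))/\beta}\le\frac{3\delta}\beta\,e^{-(\eta I-o(1))/\beta}.$$
This is eventually less than $\delta$, a contradiction. ∎

## 5. Lower bound analysis for linear methods

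### 5.1 Superposition of delayed schedules

The next lemma is the main step. It transfers Lemma 11 from exponential schedules to arbitrary ones, with no loss in the leading term of the exponent.

**Lemma 12.** *For every $\omega>0$ there is $c>0$ such that, for each fixed $K$, the following holds eventually. For every $M\le K/\beta$ and all $b_0,\dots,b_{M-1}\ge0$, the lower chain started at $r_0=0$ satisfies*
$$\mathbb P\Big(r_M\ge c\,e^{-\beta M}\sum_{j<M}b_j\Big)\ge e^{-(I+2\omega)/\beta}.$$

*Proof.* Take $C$ from Lemma 11, and put $n=\lceil C/\beta\rceil$ and $c=e^{-C-1}$. Let
$$S=\sum_{j<M}e^{-\beta(M-j)}b_j\ \ge\ e^{-\beta M}\sum_{j<M}b_j.$$
We may assume $S>0$ and $\beta\le1$, so that $\sum_{m\ge0}e^{-\beta m}\le2/\beta$.

*Step 1: the superposition.* Extend $(b_j)$ by zero in both directions, and define
$$\bar b_i=\sum_{m=0}^{M+n}e^{-\beta m}\,b_{i-m}.$$
Then $\bar b_{M+i}\le Se^{-\beta i}$ for all $i\ge0$, with equality for $0\le i\le n$. Also $\bar b_i=0$ for $i\ge N:=2M+n$.

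Let $\bar r$ be the lower chain of $(\bar b_i)$, and let $r^{(m)}$ be the lower chain of the delayed schedule $(b_{i-m})_i$. Start all of them at $0$ and drive them by the same pairs $(\chi_i,\xi_i)$. Monotonicity, subadditivity and homogeneity of $\Phi_i$ give, by induction on $i$,
$$\bar r_i\le\sum_{m=0}^{M+n}e^{-\beta m}\,r_i^{(m)}.\tag{7}$$
Zero steps do not move the chain, so each $r_N^{(m)}$ has the law of $r_M$.

*Step 2: the superposed schedule fails.* For $0\le i\le n$, the process $\beta e^{\beta i}\bar r_{M+i}/S$ is the chain of Lemma 11. With probability at least $e^{-(I+\omega)/\beta}$, there is therefore a first $\sigma\le n$ with
$$\bar r_{M+\sigma}\ge8Se^{-\beta\sigma}/\beta.$$
By (4), the chain afterwards decreases by at most $\sum_{i\ge M+\sigma}\bar b_i|\xi_i|$. This sum has conditional mean at most $2Se^{-\beta\sigma}/\beta$. By Markov's inequality, it is at most $4Se^{-\beta\sigma}/\beta$ with conditional probability at least $1/2$. Since $e^{-\beta\sigma}\ge c$,
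$$\mathbb P(\bar r_N\ge4cS/\beta)\ge\tfrac12e^{-(I+\omega)/\beta}.$$

*Step 3: one copy fails.* On this event, (7) forces $r_N^{(m)}\ge2cS$ for some $m$. By a union bound,
$$(M+n+1)\,\mathbb P(r_M\ge cS)\ge\tfrac12e^{-(I+\omega)/\beta}.$$
Finally, $2(M+n+1)=O(1/\beta)$ is eventually at most $e^{\omega/\beta}$. ∎

When the barrier vanishes in the limit, we use a simpler estimate.

**Lemma 13.** *For any linear method and the flipping adversary, with $\|x\|=1$,*
$$\mathbb E\|z_T\|^{-1}\le\exp\big((\tau_\infty+o(1))\,T/d\big)\qquad\text{as }d\to\infty,$$
*where $o(1)$ does not depend on the method or on $T$.*

*Proof.* Put $\zeta=sA_d/\sqrt d$ and $Q(u)=(1-2u\zeta+u^2)^{-1/2}$ for $u\ge0$. By Lemma 8(b), each step multiplies $\mathbb E\|z_j\|^{-1}$ by at most $1-\kappa+\kappa\sup_u\mathbb EQ(u)$. Let $u_0=d^{-1/4}$, with $d$ large.

Suppose $u\le u_0$. We have $Q(u)=\sum_nP_n(\zeta)u^n$, where the Legendre polynomials satisfy $|P_n|\le1$ on $[-1,1]$. Since $\mathbb E\zeta^2=1/d$,
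$$\mathbb EQ(u)\le1+u\,\mathbb E\zeta-\frac{u^2}2\Big(1-\frac3d-4u_0\Big)\le1+(1+o(1))\frac{(1-2p)^2m_d^2}{2d}.$$

Suppose $u>u_0$. Then $Q(u)\le1$ unless $\zeta>u_0/2$, and always $Q(u)\le(1-\zeta^2)^{-1/2}$. We have $\mathbb E(1-\zeta^2)^{-1}=(d-2)/(d-3)$ and $\mathbb P(|\zeta|>u_0/2)\le2e^{-\sqrt d/8}$. The Cauchy–Schwarz inequality gives $\mathbb EQ(u)\le1+o(1/d)$.

The multiplier is therefore at most $1+(\tau_\infty+o(1))/d$. ∎

### 5.2 Proof of Theorem 4

Suppose the theorem fails. Then, for some $\eta>0$, there is a sequence of instances with $\varepsilon\to0$ such that
$$T\le\frac{L}{(1+\eta)^3\beta_*},\qquad\mathbb P(\|z_T\|>\varepsilon)\le\delta .$$
Pass to a subsequence satisfying (6).

**Case 1: $I_*=0$.** By Lemma 2(b), $\tau_*=\tau_{d_\infty}>0$. Since $\beta_*\to0$, we get $d\to\infty$ and $\beta_*d\to\tau_\infty$. Markov's inequality and Lemma 13 give the contradiction
$$\tfrac12\le\mathbb P(\|z_T\|\le\varepsilon)\le\exp\big(-L+(1+o(1))\beta_*T\big)\to0 .$$

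**Case 2: $I_*>0$.** Put $\beta=(1+\eta)\beta_*$ and $\omega=\eta I_*/4$. The sequence is admissible, with $I\le I_*$ and $\beta H\to I_*+4\omega$. Hence, eventually,
$$q:=e^{-(I+2\omega)/\beta}\ge e^{\omega/\beta}e^{-H}=e^{\omega/\beta}\,\delta/L.\tag{8}$$
Take $c$ from Lemma 12. Fix $K$ with $c(e^{\eta K}-1)>5$, and let $M=\lfloor K/\beta\rfloor$. Append fewer than $M$ zero steps so that the new length $T'$ is a multiple of $M$. By (5), the lower chain started at $r_0=1$ satisfies $\mathbb P(r_{T'}>\varepsilon)\le\delta$.

*Step 1: the largest error that can still be repaired.* Let $\rho_k$ be the supremum of those $r\ge0$ for which the lower chain, started from $r$ at time $k$, ends in $[0,\varepsilon]$. Set $\rho_k=0$ if there is no such $r$. The variable $\rho_k$ depends only on the pairs $(\chi_j,\xi_j)$ with $j\ge k$. By (4),
$$\rho_k\le\rho_{k+1}+b_k|\xi_k|,\qquad\rho_k\le\rho_{k+1}(1-\xi_k^2/d)^{-1/2}.$$
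The variable $\langle a_0,e_1\rangle^2$ is stochastically largest for $d=3$, when the coordinate is uniform on $[-1,1]$. So $\mathbb E(1-\xi_k^2/d)^{-1/2}\le\pi/2<2$. Writing $R_k=\mathbb E\rho_k$, we obtain
$$R_k\le R_{k+1}+b_k,\qquad R_k\le2R_{k+1},\qquad R_0\ge\tfrac12,\qquad R_{T'}=\varepsilon.\tag{9}$$

*Step 2: there are many fast windows.* Split time into consecutive windows $[k,k+M)$. Call a window *fast* if $R_k\ge e^{(1+\eta)\beta M}R_{k+M}$, and let $n_f$ be the number of fast windows. By (9),
$$L-\log2\le(1+\eta)\beta T'+n_fM\log2\le\frac L{1+\eta}+(1+\eta)K+n_fM\log2 .$$
Thus eventually $n_f\ge c'\beta L$, for a constant $c'>0$. By (8), eventually
$$n_fq\ge c'\beta e^{\omega/\beta}\delta\ge10\delta .$$

*Step 3: each fast window is a separate chance to fail.* In a fast window, (9) and $\beta M\to K$ give, eventually,
$$c\,e^{-\beta M}\sum_{j=k}^{k+M-1}b_j\ge c\,e^{-\beta M}(R_k-R_{k+M})\ge c\,(e^{\eta\beta M}-1)R_{k+M}\ge5R_{k+M}.$$
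Let $E_k$ be the event that the lower chain, started from $0$ at time $k$, is at least $5R_{k+M}$ at time $k+M$. The events $E_k$ for different fast windows are independent. Each has probability at least $q$, by Lemma 12.

Condition on $E_k$ being the first of these events to occur. Monotonicity gives $r_{k+M}\ge5R_{k+M}$. So $r_{T'}\le\varepsilon$ requires $\rho_{k+M}\ge5R_{k+M}$. This last event is independent of the conditioning. Since $R_{k+M}>0$ by (9), Markov's inequality bounds its probability by $1/5$. Therefore
$$\mathbb P(r_{T'}>\varepsilon)\ge\tfrac45\big(1-e^{-n_fq}\big)\ge\tfrac45\big(1-e^{-10\delta}\big)>\delta .$$
The final inequality holds on $(0,1/2]$ by concavity. This is a contradiction. ∎

## 6. Unknown horizon, mean square error and sharp problems

In Sections 6.1 and 6.2, $d$ is fixed and $J=J_d$. A *stage* with parameters $(R,\ell,\delta')$ is the run of Theorem 3 with initial radius $R$, accuracy $e^{-\ell}$ and failure probability $\delta'$. By Lemma 2(c), its length is
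$$(1+o(1))\,\frac{\ell\log(\ell/\delta')}{(1-\eta)J}\qquad(\ell\to\infty).$$
Its step sizes sum to at most $2R\ell\sqrt d$. Theorem 3 allows any starting point and adversary, so it applies to each stage conditionally on the past.

### 6.1 Proof of Theorem 5(a)

Concatenate stages $i\ge i_0\ge2$ with parameters $(e^{-\Lambda_{i-1}},\ell_i,\delta/i^2)$, where $\ell_i=e^{\sqrt i}$ and $\Lambda_n=\sum_{i=i_0}^n\ell_i$. Take $i_0$ large, and let $\eta=\eta_i$ tend to zero slowly enough that Theorem 3 applies to every stage. All stages succeed with probability at least $1-\delta$.

Stage $i$ has length $(1+o(1))\ell_i\sqrt i/J$. So stage $n$ ends at a time $k_n\sim\Lambda_n\sqrt n/J$. It follows that $\log k_n\sim\sqrt n$, $k_{n+1}\sim k_n$ and $\Lambda_n\sim Jk_n/\log k_n$. On the event of success, the error throughout stage $n+1$ is at most $\ell_{n+1}e^{-\Lambda_n}$. This proves the upper bound.

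For the converse, apply Theorem 4 with $L=J'T/\log T$. Then $H\sim\log T$ and $L/\beta_*\sim(J'/J)\,T$. ∎

### 6.2 Proof of Theorem 5(b)

*Upper bounds.* Fix an integer $N\ge1$ and put $\ell=(L+1)/N$. Run stages $i=0,\dots,N-1$ with parameters $(e^{-i\ell},\ell,\delta_i)$, where $\delta_i=L^{-3}e^{-2(N-i)\ell}$.

If stage $i$ is the first to fail, the bound on the remaining steps shows that the final error is $O(L)e^{-i\ell}$. Thus, for large $L$,
$$\mathbb E\|\hat x-x\|^2\le e^{-2N\ell}+O(L^2)\sum_i\delta_ie^{-2i\ell}\le\varepsilon^2 .$$
The total length is
$$(1+o(1))\sum_{i<N}\frac{2(N-i)\ell^2}{(1-\eta)J}=\frac{(1+1/N+o(1))\,L^2}{(1-\eta)J}.$$
Taking $N$ large and $\eta$ small gives the first upper bound. The case $N=1$ is SGD-exp and gives the second.

*Lower bounds.* By (5), we may assume $\mathbb Er_T^2\le\varepsilon^2$, where $r_0=1$. Extend the schedule by zeros and put $B_k=\sum_{j\ge k}b_j$. Since $|\xi_j|\le\sqrt d$, we have $r_T\ge r_k-\sqrt d\,B_k$. In particular $B_0\ge1/(2\sqrt d)$.

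Fix $u\in(0,1]$ and $\eta>0$. Put $\beta=(1+\eta)J/(2uL)$ and $\omega=\eta J/4$. As $L\to\infty$, this is admissible with $I=J$. Take $c$ from Lemma 12. Fix $K$ with $e^{-K}<1/2$ and $\sqrt d\,e^{-\eta K}<c/4$, and let $M=\lfloor K/\beta\rfloor$. We claim that, for large $L$,
$$B_k\ge e^{-(1-u)L}B_0\quad\Longrightarrow\quad B_{k+M}\ge e^{-(1+\eta)\beta M}B_k.\tag{10}$$

Suppose this fails at $k$. Then the $b_j$ with $j\in[k,k+M)$ sum to at least $B_k/2$. By Lemma 12, with probability at least $e^{-(J+2\omega)/\beta}$,
$$r_T\ge\tfrac c2e^{-\beta M}B_k-\sqrt d\,e^{-(1+\eta)\beta M}B_k\ge\tfrac c4e^{-K}B_k .$$
Consequently, for a constant $c'>0$,
$$\mathbb Er_T^2\ge c'\exp\Big(-2(1-u)L-2uL\,\frac{1+\eta/2}{1+\eta}\Big).$$
This exceeds $\varepsilon^2$ for large $L$, which proves (10).

For $1\le i<N$, let $k_i$ be the first $k$ with $B_k<e^{-(1-i/N)L}B_0$, and put $k_N=0$. Iterating (10) with $u=i/N$, starting from time $\max\{k_{i+1}-1,0\}$, gives
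$$k_i-k_{i+1}\ge\frac{L/N}{(1+\eta)\beta}-M-1=\frac{(2i-o(1))\,L^2}{N^2(1+\eta)^2J}.$$
Since $B_T=0$, we have $k_1\le T$. Summing over $i$,
$$T\ge\frac{(1-1/N-o(1))\,L^2}{(1+\eta)^2J}.$$
As $N$ and $\eta$ are arbitrary, this proves the lower bound for linear methods.

For SGD-exp, $B_M\le\lambda^{-M}B_0$. So (10), with $u=1$ and $k=0$, gives $\log\lambda\le(1+\eta)^2J/(2L)$. The inequality $r_T\ge-b_{T-1}\xi_{T-1}$ forces $b_{T-1}=O(\varepsilon)$, while $b_0\ge B_0/T$. Hence $T\log\lambda\ge L-\log T-O(1)$. Either $T\ge L^3$, or $T\ge(2-o(1))L^2/((1+\eta)^2J)$. ∎

### 6.3 Proof of Theorem 6

Here we set the parameter $d$ in the recursions to $1$, so that $\tau=0$. The number $J(\alpha)$ is the value of $I$ when $\xi$ is a $\pm1$ variable with mean $\alpha$.

*Upper bound.* Put $\xi_j=\langle g_j,v_j\rangle\in[-1,1]$. The inequality of Lemma 8(a) holds with $\chi_j=1$. If $z_j\ne0$, convexity and sharpness give $\mathbb E[\xi_j\mid\mathcal F_j]\ge\alpha$. Bounding the exponential by its chord on $[-1,1]$, we get
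$$\mathbb E[e^{-\theta\xi_j}\mid\mathcal F_j]\le\cosh\theta-\alpha\sinh\theta\qquad(\theta\ge0).$$

Define $t_1$, $t_2$ and $V$ as in Lemma 10, using the $\pm1$ variable. Uniformly over $t\in[t_1,t_2]$ and $|\xi_j|\le1$,
$$\frac{V(\Psi_j^+(t))-V(t)}{\beta}=V'(t)(t-\xi_j)+o(1).$$
So the drift inequality on $[t_1,t_2]$ holds conditionally on $\mathcal F_j$. The estimate for $t<t_1$ needs only $|\xi_j|\le1$. Thus Lemma 10 holds with $I=J(\alpha)$, uniformly over the class. The final computation of Section 4.3 then applies unchanged.

*Lower bound.* Fix a small $\phi>0$ and define $p\in(0,1/2)$ by $(1-2p)(1-\phi/2)=\alpha$. Let $U$ be uniform on $[1-\phi,1]$ and independent of $s$. Take
$$F(w)=\alpha|w-1|,\qquad g(w)=sU\operatorname{sign}(1-w).$$
This is an $\alpha$-sharp problem. The construction in Lemma 8(b) gives i.i.d. variables $\xi_j$ with the law of $sU$ such that
$$|z_{j+1}|\ge(|z_j|-b_j\xi_j)_+ .$$

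The right side is (3) with $d=1$ and $\chi_j=\xi_j^2$. Let $I_\phi$ be the integral of $\vartheta$ for this law at $\tau=0$. Lemmas 9, 11 and 12 use neither that $\chi$ is Bernoulli nor the last inequality in (4), so they apply.

Case 2 of Section 5.2 uses that inequality only to show $R_k\le2R_{k+1}$, and any fixed constant can replace $2$. We obtain such a bound directly. If $b_k>0$, then $z_{k+1}$ has a density bounded by $1/(\phi b_k)$ and is independent of $\rho_{k+1}$. Success requires $|z_{k+1}|\le\rho_{k+1}$, so
$$\frac12\le\frac{2R_{k+1}}{\phi b_k}.$$
Hence $R_k\le R_{k+1}+b_k\le(1+4/\phi)R_{k+1}$, which also holds if $b_k=0$.

Case 2 now gives the conclusion of Theorem 4 with $I_\phi/H$ in place of $\beta_*$. The continuity argument of Lemma 2 shows that $I_\phi\to J(\alpha)$ as $\phi\to0$. Taking $\phi$ small in terms of $\alpha$ and $\eta$ completes the proof. ∎

## 7. Conclusion

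For high probability recovery at high accuracy, a correctly tuned exponential schedule is asymptotically as efficient as any predetermined combination of step sizes, momentum and averaging. Its loss relative to linear convergence is the logarithmic term in $d+\log(L/\delta)$, and every linear method pays it. We have not determined the exact constant for measurement laws that are not rotation invariant, and our estimates are not uniform as $p\to1/2$.
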